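# A SHORT PROOF OF THE HIGH POSTERIOR DENSITY ERROR BOUND FOR GAUSSIAN CONDITIONAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gan, Narisetty and Liang (2022) bound the Frobenius error of every point in the high posterior density region of a Gaussian conditional random field with a spike and slab Lasso prior. We give a short, self-contained proof of their theorem, with the same design assumption, sparsity level, and constant. The local curvature analysis of earlier work is replaced by one inequality that holds on the whole parameter space and is read off from an exact formula for the likelihood. The proof also shows that the spectral norm constraint in the prior can be dropped once an explicit sample size condition holds. An example shows that the growth condition accompanying the original theorem cannot simply be omitted.

*Key words and phrases:* Gaussian conditional random field, high posterior density region, Kullback–Leibler divergence, Maurey's empirical method, spike and slab Lasso prior.

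## 1. Introduction

A Gaussian conditional random field (GCRF) describes how the components of a response $Y\in\mathbb R^p$ depend on one another and on a covariate $X\in\mathbb R^q$, while leaving the distribution of $X$ unspecified. Its parameters are a precision matrix $\Lambda$ and a matrix $\Theta$ of direct effects. In high dimensions, both are taken to be sparse.

Estimation with an $\ell_1$-penalty was analyzed by Wytock and Kolter (2013) and Yuan and Zhang (2014). The Frobenius norm bound of the latter was extended to structured penalties by Okome Obiang, Jézéquel and Proïa (2020). Gan, Narisetty and Liang (2022), hereafter GNL, use the spike and slab Lasso prior of Ročková and George (2018), which leads to a nonconvex objective. Their main result, Theorem 1, is an error bound that holds throughout the high posterior density (HPD) region, and hence at the posterior mode. Shen, Solís-Lemus and Deshpande (2022) study the different question of posterior contraction for a closely related prior.

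The route described by GNL follows Yuan and Zhang (2014). The error is first placed in a cone. Proposition 3 of Yuan and Zhang (2014) is then invoked to obtain restricted strong convexity in a small ball around the truth. Because that statement is local, points outside the ball require a further argument.

In this paper, we avoid the ball altogether. The remainder in the first-order expansion of the log-likelihood is a Gaussian Kullback–Leibler divergence, so it has a closed form. This formula bounds the estimation error at any distance from the truth, up to the factor $\|\Lambda+\Lambda^0\|_2$, and it also bounds that factor. The theorem then reduces to a linear inequality in one unknown. We use no Hessian, no convexity of the loss, and no lemma from the papers above. We do not treat the $\ell_\infty$-norm results of GNL.

Several ingredients are familiar. Lemma 1 is the usual basic inequality for the Lasso (Bickel, Ritov and Tsybakov (2009)), and is a variant of Lemma 3 of GNL. Lemma 2 is Maurey's empirical method, used as in the transfer principle of Oliveira (2013) and in Lecué and Mendelson (2017). Curvature bounds for the log-determinant in terms of spectral norms appear in Loh and Wainwright (2015). Letting the loss control the change in its own curvature is the idea behind self-concordant analysis (Ostrovskii and Bach (2021)). Zhao and Feng (2026) show that the GCRF loss is self-concordant, although we do not need that property.

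Section 2 describes the model and Section 3 states the results. All proofs are in the Supplementary Material at the end of the paper.

## 2. The Bayesian Gaussian Conditional Random Field

### 2.1. Model and likelihood

Let $\Phi$ be the $(p+q)\times p$ matrix obtained by stacking a symmetric matrix $\Lambda\succ0$ and a matrix $\Theta\in\mathbb R^{q\times p}$. The model is $Y\mid X\sim N(-\Lambda^{-1}\Theta^TX,\Lambda^{-1})$. For $n$ independent observations, the log-likelihood is, up to a constant,

$$
\ell(\Phi)=\frac n2\Big\{\log\det\Lambda-\operatorname{tr}\big(S_{yy}\Lambda+2S_{xy}^T\Theta+\Lambda^{-1}\Theta^TS_{xx}\Theta\big)\Big\},\tag{2.1}
$$

where $S_{xy}=n^{-1}\sum_iX_iY_i^T$, and $S_{xx}$ and $S_{yy}$ are defined likewise.

### 2.2. The prior and its HPD region

For $v_1\ge v_0>0$ and $0\le\eta\le1$, the spike and slab Lasso penalty is

$$
\operatorname{pen}(\theta)=-\log\Big(\frac{\eta}{2v_1}e^{-|\theta|/v_1}+\frac{1-\eta}{2v_0}e^{-|\theta|/v_0}\Big).
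$$

The prior is supported on $\{\Lambda\succ0,\ \|\Lambda\|_2\le R\}$, where the negative log posterior is

$$
L(\Phi)=-\ell(\Phi)+\sum_{i,j}\operatorname{pen}(\Theta_{ij})+\sum_{i<j}\operatorname{pen}(\Lambda_{ij}).
$$

With $\Phi^0$ denoting the true parameter, the region of interest is

$$
\mathrm{HPD}=\{\Phi:\ \Lambda\succ0,\ \|\Lambda\|_2\le R,\ L(\Phi)\le L(\Phi^0)\}.
$$

## 3. Theoretical Results

**Notation.** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_2$ is the spectral or Euclidean norm. Gradients refer to the trace inner product. (Differentiating in the upper triangle of $\Lambda$ instead doubles some entries, which only strengthens condition (i) below.) Let $S_0$ be the support of $\Phi^0$; it contains the diagonal of $\Lambda^0$. Let $\Sigma^0$ be the covariance matrix of $(X,Y)$, with $\Sigma^0_{xx}\succ0$. Put

$$
a=\lambda_{\min}(\Lambda^0),\quad b=\lambda_{\max}(\Lambda^0),\quad m=\lambda_{\max}\big((\Theta^0)^T\Sigma^0_{xx}\Theta^0\big),\quad \omega=\max\Big\{1,\frac{16m}{3a}\Big\}.
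$$

The constants of GNL are

$$
\rho_1=0.5\min\{b^{-1},\lambda_{\min}(\Sigma^0_{xx})\},\qquad \rho_2=1.5\lambda_{\max}(\Sigma^0_{xx}),\qquad \alpha=1+\frac{2v_1}{v_0},
$$

$$
\beta_0=\frac{\rho_1}{40b\omega},\qquad r_0=\min\Big\{\frac a2,\ 0.13\sqrt{\frac m{\rho_2}}\Big\},\qquad s_0=|S_0|+\Big\lceil\frac{4\rho_2}{\rho_1}\alpha^2|S_0|\Big\rceil .
$$

The comma in $\rho_1$ is missing in GNL, and we restore it from their source, Proposition 3 of Yuan and Zhang (2014).

### 3.1. Three elementary inequalities

We work under the design assumption of GNL.

**Assumption 1.** *Every $u\in\mathbb R^q$ with at most $s_0$ nonzero entries satisfies*

$$
0.5\,u^T\Sigma^0_{xx}u\le u^TS_{xx}u\le1.5\,u^T\Sigma^0_{xx}u .
$$

*In addition, $\lambda_{\max}((\Theta^0)^TS_{xx}\Theta^0)\le1.4m$.*

For a parameter $\Phi$, write $\Delta=\Phi-\Phi^0$, with blocks $A=\Lambda-\Lambda^0$ and $V=\Theta-\Theta^0$. Let $U$ be $V$ with its entries in $S_0$ set to zero. Define

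$$
D=\frac1n\big\{\ell(\Phi^0)+\langle\nabla\ell(\Phi^0),\Delta\rangle-\ell(\Phi)\big\},\qquad N=\|\Lambda+\Lambda^0\|_2 .
$$

The three lemmas concern the prior, the design, and the likelihood, respectively.

**Lemma 1.** *If $2\|\nabla\ell(\Phi^0)\|_\infty\le1/v_1$ and $L(\Phi)\le L(\Phi^0)$, then*

$$
2nv_1D+\|U\|_1\le\alpha\sqrt{|S_0|}\,\|\Delta\|_F .
$$

**Lemma 2.** *Under Assumption 1, if $\|U\|_1\le\alpha\sqrt{|S_0|}\,\|\Delta\|_F$, then*

$$
\tfrac34\rho_1\|\Delta\|_F^2\le\rho_1\|A\|_F^2+\|S_{xx}^{1/2}V\|_F^2 .
$$

**Lemma 3.** *Under Assumption 1, every $\Phi$ with $\Lambda\succ0$ satisfies $D\ge0$,*

$$
\rho_1\|A\|_F^2+\|S_{xx}^{1/2}V\|_F^2\le6\omega ND,\qquad\text{and}\qquad N\le b(3+4D).
$$

Lemma 3 is the source of the simplification, since it involves neither a cone nor a neighborhood of $\Phi^0$.

### 3.2. The error bound on the HPD region

The theorem of GNL comes with a growth condition, which they impose immediately after its statement:

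$$
(p+s_0)\log(p+q)=o(n).\tag{3.1}
$$

**Theorem 1** (Theorem 1 of GNL). *Suppose that Assumption 1 holds, and that*

*(i) for constants $C_0\ge C_1$,*

$$
\frac{2\|\nabla\ell(\Phi^0)\|_\infty}{n}\le\frac1{nv_1}=C_1\sqrt{\frac{\log(p+q)}n},\qquad\frac1{nv_0}=C_0\sqrt{\frac{\log(p+q)}n};
$$

*(ii) $R<2a\sqrt{r_0}/\varepsilon_n$, with $\varepsilon_n$ as in (3.2);*

*(iii) $n\ge\log(10(p+q)^2/\epsilon_0)$, where $0<\epsilon_0<1$.*

*Then, under (3.1) and for all large $n$, with probability at least $1-\epsilon_0$,*

$$
\sup_{\Phi\in\mathrm{HPD}}\|\Phi-\Phi^0\|_F\le\varepsilon_n:=\frac{C_0+C_1}{\beta_0}\sqrt{\frac{|S_0|\log(p+q)}n}.\tag{3.2}
$$

Our proof needs much less than (3.1). It applies at every $n$ for which

$$
\delta_n:=(C_0+C_1)\sqrt{\frac{|S_0|\log(p+q)}n}\le25\qquad\text{or}\qquad b\ge\frac1{320}.\tag{3.3}
$$

Condition (3.1) gives $\delta_n\to0$. The second alternative holds for every $n$ if, for example, some response has unit variance. We obtain Theorem 1 from the following deterministic result.

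**Theorem 2.** *For every sample satisfying Assumption 1 and (i), and every $R\in(0,\infty]$, each $\Phi\in\mathrm{HPD}$ satisfies*

$$
\|\Phi-\Phi^0\|_F\le\frac{\|\Lambda+\Lambda^0\|_2}{5b}\,\varepsilon_n .
$$

*If either $R\le4b$ or $\beta_0\varepsilon_n^2\le1/2$, then (3.2) holds.*

In particular, the prior needs no spectral norm constraint once $n\ge2(C_0+C_1)^2|S_0|\log(p+q)/\beta_0$. As in GNL, the weight $\eta$ is arbitrary and the Lasso is included.

### 3.3. On the sample size conditions

Because (i) already bounds the gradient, the proof of Theorem 1 has no exceptional event and does not use (iii). The role of (iii) is to ensure that a nonrandom choice of $v_1$ satisfies that bound with probability $1-\epsilon_0$. For completeness, we prove this version of Proposition 4 of Yuan and Zhang (2014).

**Proposition 1.** *Let $\sigma^2=\max_i\Sigma^0_{ii}$, and suppose that (iii) holds. Conditionally on any covariates satisfying Assumption 1, with probability at least $1-\epsilon_0$,*

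$$
\|\nabla\ell(\Phi^0)\|_\infty\le4\sigma^2\sqrt{n\log(10(p+q)^2/\epsilon_0)} .
$$

In contrast, some condition such as (3.1) or (3.3) is indispensable. The reason is that (ii) depends on the units in which the data are measured.

**Proposition 2.** *There is a sequence of models with $n\to\infty$, and with $C_0$, $C_1$, and $R$ fixed, such that, with probability tending to one, Assumption 1 and (i)–(iii) hold but (3.2) fails.*

## Supplementary Material

Sections S1 and S2 contain the entire proof of Theorems 1 and 2. Section S3 proves the two complementary propositions. Throughout, $\Gamma=(\Lambda^0)^{-1}$, and $E_{ij}$ is the matrix with a one in position $(i,j)$ and zeros elsewhere.

### S1. Proofs of the lemmas

**Proof of Lemma 1.** As a function of $|\theta|$, the penalty has a derivative that is a weighted average of $1/v_1$ and $1/v_0$. Hence it is $(1/v_0)$-Lipschitz, and $\operatorname{pen}(\theta)-\operatorname{pen}(0)\ge|\theta|/v_1$. Use the first fact on $S_0$ and the second off $S_0$. Each off-diagonal pair of $\Lambda$ is penalized once, so $L(\Phi)\le L(\Phi^0)$ and the gradient bound give

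$$
nD\le\frac{\|\Delta\|_1}{2v_1}+\frac{\|\Delta_{S_0}\|_1}{v_0}-\frac{\|A_{S_0^c}\|_1}{2v_1}-\frac{\|U\|_1}{v_1}=\frac{\alpha\|\Delta_{S_0}\|_1-\|U\|_1}{2v_1}.
$$

Finally, $\|\Delta_{S_0}\|_1\le\sqrt{|S_0|}\,\|\Delta\|_F$. $\square$

**Proof of Lemma 2.** Let $k=s_0-|S_0|$. Let $Z_1,\dots,Z_k$ be independent random matrices, each equal to $\|U\|_1\operatorname{sign}(U_{ij})E_{ij}$ with probability $|U_{ij}|/\|U\|_1$; take them to be zero if $U=0$. The matrix $\hat V=V-U+k^{-1}\sum_lZ_l$ has mean $V$ and at most $s_0$ nonzero entries. Jensen's inequality, Assumption 1 applied to each column, and independence give, in turn,

$$
\rho_1\|V\|_F^2\le\rho_1\mathbb E\|\hat V\|_F^2\le\mathbb E\|S_{xx}^{1/2}\hat V\|_F^2\le\|S_{xx}^{1/2}V\|_F^2+\frac1k\mathbb E\|S_{xx}^{1/2}Z_1\|_F^2 .
$$

The diagonal entries of $S_{xx}$ are at most $\rho_2$, so the last term is at most $\rho_2\|U\|_1^2/k\le\rho_1\|\Delta\|_F^2/4$. Add $\rho_1\|A\|_F^2$ to both sides. $\square$

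**Proof of Lemma 3.** Put $W=V-\Theta^0\Gamma A$, so that $\Theta=\Theta^0\Gamma\Lambda+W$. Then

$$
\operatorname{tr}(\Lambda^{-1}\Theta^TS_{xx}\Theta)=\operatorname{tr}\big\{\Gamma(\Theta^0)^TS_{xx}(\Theta^0\Gamma\Lambda+2W)\big\}+\operatorname{tr}(\Lambda^{-1}W^TS_{xx}W).
$$

The first term on the right is affine in $\Phi$. The second vanishes at $\Phi^0$, together with its gradient. Therefore, if $t_1,\dots,t_p$ are the eigenvalues of $T=\Gamma^{1/2}\Lambda\Gamma^{1/2}$, then (2.1) yields

$$
2D=\sum_{j=1}^p(t_j-1-\log t_j)+\operatorname{tr}(\Lambda^{-1}W^TS_{xx}W).\tag{S.1}
$$

All terms are nonnegative, so $D\ge0$. Since $\log t\le t/2$, each $t_j$ is at most $2+4D$. Thus $\Lambda+\Lambda^0\preceq(3+4D)\Lambda^0$, which proves the bound on $N$.

Next, let $x=\|\Gamma^{1/2}A\|_F$ and $w=\|S_{xx}^{1/2}W\|_F$. From $\log t\le2(\sqrt t-1)$, we have

$$
t-1-\log t\ge(\sqrt t-1)^2\ge\frac{(t-1)^2}{2(t+1)} .
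$$

The sum in (S.1) is therefore at least

$$
\tfrac12\operatorname{tr}\{(T-I)(T+I)^{-1}(T-I)\}=\tfrac12\operatorname{tr}\{\Gamma^{1/2}A(\Lambda+\Lambda^0)^{-1}A\Gamma^{1/2}\}\ge\frac{x^2}{2N}.
$$

The last term of (S.1) is at least $w^2/N$, because $\Lambda\preceq NI$. Hence $x^2/2+w^2\le2ND$.

It follows that $\rho_1\|A\|_F^2\le\rho_1bx^2\le x^2/2\le2ND$. Also, $V=W+\Theta^0\Gamma A$ and $\|S_{xx}^{1/2}\Theta^0\Gamma^{1/2}\|_2^2\le1.4m/a$. By the Cauchy–Schwarz inequality,

$$
\|S_{xx}^{1/2}V\|_F^2\le\Big(w+x\sqrt{\frac{1.4m}{a}}\Big)^2\le\Big(1+\frac{2.8m}a\Big)\Big(w^2+\frac{x^2}2\Big)\le4\omega ND .
$$

Add the two bounds and use $\omega\ge1$. $\square$

### S2. Proofs of the theorems

**Proof of Theorem 2.** Let $\Phi\in\mathrm{HPD}$ and $\nu=N/(5b)$. By (i), $\alpha\sqrt{|S_0|}/(2nv_1)\le\beta_0\varepsilon_n$. Since $D\ge0$, Lemma 1 gives both $D\le\beta_0\varepsilon_n\|\Delta\|_F$ and the hypothesis of Lemma 2. By Lemmas 2 and 3,

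$$
\|\Delta\|_F^2\le\frac{8\omega ND}{\rho_1}=\frac{\nu D}{\beta_0}\le\nu\varepsilon_n\|\Delta\|_F .
$$

Thus $\|\Delta\|_F\le\nu\varepsilon_n$, which is the first claim, and consequently $D\le\nu\beta_0\varepsilon_n^2$.

If $R\le4b$, then $\nu\le1$ by the triangle inequality. If $\beta_0\varepsilon_n^2\le1/2$, then Lemma 3 gives

$$
5\nu\le3+4D\le3+2\nu,
$$

and again $\nu\le1$. $\square$

**Proof of Theorem 1.** By Theorem 2, we may assume that $R>4b$. Then (ii) gives $\varepsilon_n^2<r_0/4\le b/8$. Since $\beta_0\le1/(80b^2)$ and $\delta_n=\beta_0\varepsilon_n$,

$$
\beta_0\varepsilon_n^2<\frac1{640b}\qquad\text{and}\qquad(\beta_0\varepsilon_n^2)^3=\delta_n^2\,\beta_0\varepsilon_n^4<\frac{\delta_n^2}{5120}.
$$

Either alternative in (3.3) now gives $\beta_0\varepsilon_n^2\le1/2$, so Theorem 2 applies. Under (3.1), the first alternative holds for all large $n$. $\square$

### S3. Proofs of the propositions

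**Proof of Proposition 1.** Let $z=\log(10(p+q)^2/\epsilon_0)\le n$. Put $B=-\Gamma(\Theta^0)^T$, $\mu_i=BX_i$, and $e_i=Y_i-\mu_i\sim N(0,\Gamma)$. The two blocks of $-\nabla\ell(\Phi^0)$ are

$$
\frac12\sum_i(e_ie_i^T-\Gamma)+\frac12\sum_i(\mu_ie_i^T+e_i\mu_i^T)\qquad\text{and}\qquad\sum_iX_ie_i^T .
$$

Each row of $B$ has at most $|S_0|$ nonzero entries, and $Y$ has covariance $\Gamma+B\Sigma^0_{xx}B^T$. Thus $\Gamma_{jj}\le\sigma^2$, and by Assumption 1 the diagonal entries of $S_{xx}$ and $BS_{xx}B^T$ are at most $1.5\sigma^2$.

In each entry of the gradient, the part linear in the errors is therefore centered Gaussian, with variance at most $1.5n\sigma^4$. Its absolute value exceeds $\sigma^2\sqrt{3nz}$ with probability at most $2e^{-z}$.

For the quadratic part, write $e_{ij}e_{il}=\{(e_{ij}+e_{il})/2\}^2-\{(e_{ij}-e_{il})/2\}^2$. The variances of the two Gaussian variables in braces sum to at most $\sigma^2$. Lemma 1 of Laurent and Massart (2000) gives $P(|\chi_n^2-n|>2\sqrt{nz}+2z)\le2e^{-z}$. Since $z\le n$, the quadratic part exceeds $2\sigma^2\sqrt{nz}$ in absolute value with probability at most $4e^{-z}$. A union bound over at most $(p+q)^2$ entries completes the proof. $\square$

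**Proof of Proposition 2.** Take $q=p\to\infty$, $\Lambda^0=\Theta^0=I$, $X\sim N(0,I)$, and $C_0=C_1=28$. For a large constant $K$, let $R=K$ and $n=\lceil28^2p\log(2p)/K\rceil$. Then $\tau=1/(nv_1)$ satisfies $p\tau^2\to K$.

Since $p/n\to0$, we have $\|S_{xx}-I\|_2\to0$ in probability (Davidson and Szarek (2001)). Proposition 1, with $\sigma^2=2$ and failure probability $5/p$, bounds $2\|\nabla\ell(\Phi^0)\|_\infty$ by $16\sqrt{3n\log(2p)}<1/v_1$. Hence Assumption 1 and (i) hold with probability tending to one. Condition (iii) eventually holds for any fixed $\epsilon_0$.

On this event, and for $\tau\le1$, consider

$$
\Theta=(1-\tau/3)I,\qquad\Lambda=I+hE_{11},\qquad h=p\tau^2/24 .
$$

Here $W=-(\tau/3)I-hE_{11}$. Since $(h+\tau/3)^2\le(1+h)(h+\tau^2/9)$, formula (S.1) gives $2D\le h+1.5(h+p\tau^2/9)$. Therefore

$$
\frac{L(\Phi)-L(\Phi^0)}n\le D+\frac\tau2\Big(h+\frac{p\tau}3\Big)-\frac{p\tau^2}3\le2h-\frac{p\tau^2}{12}=0 .
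$$

Also $1+h\le R$, so $\Phi\in\mathrm{HPD}$. However, $\|\Delta\|_F\ge h\to K/24$, whereas $\beta_0=3/1280$ and $\varepsilon_n\to2\sqrt{2K}/\beta_0$. Thus (3.2) fails if $K$ is large enough.

It remains to arrange (ii). Multiply $X$ and $Y$ by a constant $c$, and divide $\Phi$, $\Phi^0$, $v_0$, $v_1$, and $R$ by $c^2$. This preserves Assumption 1, condition (iii), and the difference $L(\Phi)-L(\Phi^0)$. It preserves (i) with $C_0=C_1=28c^2$. Each of $a$, $r_0$, $\varepsilon_n$, and $\|\Delta\|_F$ is divided by $c^2$, so (3.2) still fails. In terms of the original quantities, (ii) becomes $R<2ca\sqrt{r_0}/\varepsilon_n$, which holds for a sufficiently large fixed $c$. $\square$
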